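# The limits of rank based screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under marginal symmetry conditions, rank correlation screening retains signals of order $n^{-\kappa}$ among $\exp(n^\delta)$ predictors whenever $\delta+2\kappa<1$. We determine how much of this range any rank based rule can keep when symmetry is replaced by a conditional identifiability assumption. We assume sub-Gaussian predictors and regression index, a bounded covariance spectrum and a smooth error density. The coefficient vector has bounded norm and $O(n^\alpha)$ nonzero entries, each at least $n^{-\kappa}$ in magnitude, with $\alpha\le2\kappa$. If $\alpha+\kappa>1$, every rule that sees the predictors only through their ranks is, in the worst case, asymptotically no better than a random choice of variables. This happens in linear models in which Pearson correlation screening recovers the true model exactly. If $\alpha+\kappa<1$, an exhaustive search based on ranks alone achieves sure screening with $O(n^\alpha)$ variables, even in the transformation model with unknown link and error distribution. Without an additional sparsity restriction, the critical signal exponent for ranks is therefore $1/3$ rather than $1/2$.

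## 1. Introduction

When predictors far outnumber observations, an analysis often begins by discarding most of them. Fan and Lv (2008) proposed sure independence screening (SIS), which keeps the predictors having the largest Pearson correlations with the response. Li, Peng, Zhang and Zhu (2012), abbreviated below as LPZZ, used the Kendall $\tau$ instead. Their robust rank correlation screening (RRCS) tolerates heavy tails and unknown monotone transformations, and it appears to pay nothing for this. For signals of order $n^{-\kappa}$ and dimension $\exp(n^\delta)$, both methods work when $\delta+2\kappa<1$.

The theory of RRCS uses a symmetry condition (M1) on the inactive predictors. It also uses a symmetry and multimodality condition (M2), or a normal copula condition, on the active ones. Later results showing that the ranks of the predictors cost nothing rely on special structure too. Cai and Zhang (2018) assume a Gaussian copula, and Chen and Banerjee (2017) assume an elliptical latent distribution. For decision stumps, which are also invariant to monotone transformations of the predictors, Banihashem, Hajiaghayi and Springer (2023) sharpened results of Klusowski and Tian (2020). They recover $s$ signals of size $s^{-1/2}$ from $O(s\log p)$ observations, assuming independent predictors. The rank Lasso studied by Rejchel and Bogdan (2020) ranks the response but uses the values of the predictors.

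One might hope that a better rank statistic, or a joint or iterative use of ranks, would make such structure unnecessary. The usual lower bounds [Wainwright (2009), Neykov, Lin and Liu (2015)] cannot decide this, because they apply equally to all procedures. We are not aware of a lower bound for screening that separates ranks from values.

We prove such a bound and match its exponent. Under the conditions of Section 3, with $s$ coefficients of magnitude at least $\gamma$, ranks require a sample size of $s/\gamma$, up to an arbitrarily small power. This is in addition to the usual $\gamma^{-2}\log p$. For $\gamma\asymp s^{-1/2}$ and polynomial $p$, the sample size exponent rises from $1$ to $3/2$. Below the threshold, a rank based rule cannot reliably discard even a fixed fraction of the predictors. The models responsible satisfy the assumptions of the sure screening theorem of LPZZ, except for (M2) and its copula alternative.

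Several ingredients have precedents. Verzelen and Gassiat (2018, Theorem 4.5) and Kong and Valiant (2018) used moment matching to show that an unknown covariance matrix can hide a functional of a dense regression. Our Lemma 1 is a Wishart version of that idea. Independent perturbations on many small cells are familiar from Robins et al. (2009). The upper bound draws on minimum distance fitting [Yatracos (1985)], combination across scales [Lepski (1990)], differencing on an estimated index [Ahn and Powell (1993)] and linear tests between convex sets [Goldenshluger, Juditsky and Nemirovski (2015)].

Section 2 defines the rules and introduces a basic construction. Section 3 states the results. Section 4 describes the rule that attains the threshold, and Section 5 gives the examples behind the lower bounds. Section 6 discusses what remains open. The proofs are in the Appendix.

## 2. Rank invariant screening

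### 2.1. Models and screening rules

We observe $n$ independent copies of $(X,Y)$, where $X\in\mathbb R^p$ and
$$H(Y)=X^T\beta+\varepsilon. \tag{2.1}$$
Here $H$ is strictly increasing and $\varepsilon$ is independent of $X$. The linear model has $H(y)=y$. Write $\mathcal M_*=\{k:\beta_k\ne0\}$, $\Sigma=\operatorname{Cov}(X)$ and $\rho_k=\operatorname{corr}(X_k,Y)$.

A screening rule returns a set $\widehat{\mathcal M}\subset\{1,\dots,p\}$. We call it *rank invariant* if it is a possibly randomized function of the responses and of the ranks within each column of the design matrix. We call it *fully rank based* if it also uses the responses only through their ranks. RRCS is fully rank based. Decision stumps and the Lasso applied to normal scores are rank invariant. The definition allows joint and iterative rules and unlimited computation.

### 2.2. Two scales for a block of four predictors

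For $z\in\mathbb R$, write $z=z_+-z_-$ for its decomposition into positive and negative parts. Let $t_1,\dots,t_4$ be independent and uniform on $[0,1]$, and put
$$P_1=z_++t_1+2t_2,\quad P_2=z_++2t_1+t_3,\quad P_3=z_-+t_3+2t_4,\quad P_4=z_-+2t_2+t_4.$$
Let $(V_1,V_2)$ be $(P_1,-P_2)$ in uniformly random order. Independently, let $(V_3,V_4)$ be $(P_3,-P_4)$ in uniformly random order. We call $V=(V_1,\dots,V_4)$ a *block with input $z$*. Since $P_1,P_2$ have the same law, and so do $P_3,P_4$,
$$\text{each }V_r\text{ is symmetric about zero, whatever the value of }z. \tag{2.2}$$

Now define strictly increasing maps
$$f_1(v)=f_2(v)=2v_+-v_-,\qquad f_3(v)=f_4(v)=v_+-2v_-.$$
Direct calculation gives
$$\sum_{r=1}^4f_r(V_r)=2P_1-P_2+P_3-2P_4=z, \tag{2.3}$$
$$\mathrm Ef_r(V_r)=\tfrac12z_++\tfrac34\quad(r=1,2),\qquad \mathrm Ef_r(V_r)=-\tfrac12z_--\tfrac34\quad(r=3,4). \tag{2.4}$$
Thus a block is uncorrelated with a random input on one scale and adds up to that input on another. The ranks are the same on both scales.

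The vector $(P_1,\dots,P_4)$ depends on the $t_i$ through a linear map onto the hyperplane $2x_1-x_2+x_3-2x_4=0$. Hence, if the input has a density, the block has a density on $\mathbb R^4$ on either scale.

## 3. Sure screening properties of rank invariant rules

Throughout, $K\ge1$ and the exponents are fixed, with
$$0<\kappa<\tfrac12,\qquad 0\le\alpha\le2\kappa,\qquad 0<\delta<1-2\kappa,\qquad n\le p\le\exp(n^\delta). \tag{3.1}$$
Put $\gamma=n^{-\kappa}$. Let $\|\cdot\|$ denote the Euclidean or operator norm, and let $\|Z\|_{\psi_2}=\inf\{t>0:\mathrm Ee^{Z^2/t^2}\le2\}$. We use the following conditions.

**(A1)** $|\mathcal M_*|\le K^2n^\alpha$, $\|\beta\|\le K$, and $|\beta_k|\ge\gamma$ for $k\in\mathcal M_*$.

**(A2)** $\lambda_{\max}(\Sigma)\le K$, $\max_k\|X_k\|_{\psi_2}\le K$ and $\|X^T\beta\|_{\psi_2}\le K$.

**(A3)** For every $B\subset\mathcal M_*$ and every measurable function $\varphi$ of the remaining $p-|B|$ predictors,
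$$\mathrm E|\beta_B^TX_B-\varphi(X_{B^c})|\ge\|\beta_B\|/K.$$

**(A4)** The error has median zero and an absolutely continuous density $f_\varepsilon$, with $f_\varepsilon(0)\ge1/K$ and $\int(f_\varepsilon')^2\le K$.

Let $\mathcal T_n$ be the class of models (2.1) satisfying (A1)–(A4). Let $\mathcal L_n\subset\mathcal T_n$ consist of the linear models with $N(0,1)$ errors and continuous predictors that also satisfy the next condition.

**(A5)** $\lambda_{\min}(\Sigma)\ge1/K$, $|\rho_k|\ge\gamma/K$ for $k\in\mathcal M_*$, and $(X_k,Y)\overset d=(-X_k,Y)$ for $k\notin\mathcal M_*$.

*Remark 1.* Condition (A3) is a conditional version of the lower bound (C2) of LPZZ on $\mathrm E|X_k|$. With a suitable $K$, it holds for Gaussian predictors when $\lambda_{\min}(\Sigma)$ is bounded below. Condition (A4) requires neither symmetry nor moments. When $\alpha=2\kappa$, the first part of (A1) follows from the other two.

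*Remark 2.* The class $\mathcal L_n$ is easy for SIS. We have $\rho_k=0$ outside $\mathcal M_*$, and Bernstein's inequality shows that all sample correlations are within $\gamma/(3K)$ of their targets with probability at least $1-Cp\exp(-cn\gamma^2)$. Thresholding them at $\gamma/(2K)$ therefore recovers $\mathcal M_*$ throughout (3.1).

The symmetry in (A5) gives $(\Delta X_k,\Delta Y)\overset d=(\Delta X_k,-\Delta Y)$ for the difference of two independent observations. This is (M1). After standardization, these models also satisfy (C1)–(C3) and the signal condition of LPZZ.

**Theorem 1.** *Assume (3.1), $\alpha+\kappa>1$ and $K\ge K_0$, where $K_0$ is an absolute constant. Every rank invariant rule with $|\widehat{\mathcal M}|\le d_n$ satisfies*
$$\inf_{\mathcal L_n}\mathbb P(\mathcal M_*\subset\widehat{\mathcal M})\le\frac{d_n}p+o(1),$$
*where the $o(1)$ term depends neither on the rule nor on $d_n$.*

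The quantity $d_n/p$ is the chance that a random set of size $d_n$ contains one given predictor. The next theorem shows that the threshold is sharp, even for the larger class of models and the smaller class of rules.

**Theorem 2.** *Assume (3.1) and $\alpha+\kappa<1$. The fully rank based rule of Section 4, which is given $K$ and $\alpha$, satisfies $|\widehat{\mathcal M}|\le4K^2n^\alpha$ and*
$$\inf_{\mathcal T_n}\mathbb P(\mathcal M_*\subset\widehat{\mathcal M})\to1.$$

*Remark 3.* Take $\alpha=2\kappa$ and $K\ge K_0$. For $\kappa<1/3$, ranks achieve the model size $O(n^{2\kappa})$ of Theorem 3 in LPZZ, with no symmetry or marginal correlation condition. For $1/3<\kappa<1/2$, sure screening from ranks requires $d_n=(1-o(1))p$.

If (A3) is dropped as well, no range of $\kappa$ remains.

**Proposition 1.** *Let $K\ge K_0$ and $p\ge4$. There are $\lfloor p/4\rfloor$ linear models, each with four nonzero coefficients equal to one, that satisfy every requirement of $\mathcal L_n$ except (A3) and have the following property. For every sample size, any rank invariant rule with $|\widehat{\mathcal M}|\le d_n$ has $\mathbb P(\mathcal M_*\subset\widehat{\mathcal M})\le d_n/(p-3)$ in at least one of them.*

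## 4. An iterative rule based on matched pairs

The Kendall $\tau$ uses $\operatorname{sgn}(Y_i-Y_j)$ for all pairs. We use only pairs whose indices $X^T\beta$ are nearly equal. For these, the expected sign is linear in the difference of the indices, up to a cubic error.

A *stump* is the indicator that one coordinate lies in a half-line, which may be open, closed, empty or all of $\mathbb R$. Put
$$\bar s=\lfloor K^2n^\alpha\rfloor,\qquad N=2\lfloor n/(4\log_2n)\rfloor.$$
Start with $T=\varnothing$ and $\ell=\bar s$. Each round uses two fresh batches of $N$ observations.

*Step 1 (pilot fits).* The scales are the numbers $t=2^{-i}/(800K^5)\ge n^{-1/3}$, $i=0,1,\dots$. Set
$$M_t=\lceil\bar s\log^3n/t\rceil,\qquad \epsilon_t=(M_t\log n+\ell\log p)(\log n)/N.$$
Let $\mathcal A_t$ consist of the sums of $M_t$ stumps that use at most $\ell$ coordinates outside $T$. A *fit* is a function $\theta=\psi\circ a$, with $a\in\mathcal A_t$ and $\psi:\{0,\dots,M_t\}\to[-\infty,\infty)$. Let $\mathcal E_t$ consist of the sets $\{x:b(x)\in I_{a(x)}\}$, with $a,b\in\mathcal A_t$ and half-lines $I_0,\dots,I_{M_t}$.

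Write $\mathbb P_N$ for the empirical law of the first batch. A fit is *calibrated at level $\pi$* if, for all $E\in\mathcal E_t$,
$$\big|\mathbb P_N(X\in E,\,Y\le\theta(X))-\pi\mathbb P_N(E)\big|\le13K\{t\,\mathbb P_N(E)+\epsilon_t/t\}. \tag{4.1}$$
For all scales, choose fits $\theta_t^\pm$ calibrated at levels $1/2\pm50Kt$ that together use at most $\ell$ coordinates outside $T$. Add those coordinates to $T$. If no such family exists, set all fits to $-\infty$.

Calibration is determined by comparisons within the batch. We may therefore take the finite endpoints of the stumps and the finite values of $\psi$ to be observed values. We encode them by observation numbers and choose the first admissible code.

*Step 2 (matching).* Define $\hat\theta(x)$ by starting from $-\infty$ and, for $t$ in increasing order, replacing the current value by the median of itself, $\theta_t^-(x)$ and $\theta_t^+(x)$. Sort the second batch by $\hat\theta(X_i)$, breaking ties by observation number, and split it into $N/2$ consecutive pairs $(i,j)$.

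Let $R$ be the vector of the signs $\operatorname{sgn}(Y_i-Y_j)$. For a function $a$, let $\Delta a$ be the vector of the differences $a(X_i)-a(X_j)$. For such vectors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_1$ are normalized as averages over the pairs.

*Step 3 (selection).* For $|A|\le\ell$, define the symmetric convex set
$$\mathcal C(A)=\sqrt{\bar s}\,\log^2n\cdot\operatorname{conv}\big(\{0\}\cup\{\Delta a:a\text{ is a stump in a coordinate of }T\cup A\}\big),$$
and put $\|v\|_A=\max_{y\in\mathcal C(A)}\langle v,y\rangle$. Let $\mathcal H$ be the finite set of vectors $h\Delta a$, where $h\in[1/n,1]$ is a power of two and $a$ is a sum of $\lceil\ell\log^3n\rceil$ stumps in any coordinates. For $w\in\mathcal H$, let $v_{A,w}$ maximize $\langle v,w\rangle-2\|v\|_A$ over $[-1,1]^{N/2}$, with ties resolved without using $R$. Add to $T$ a set $A$, $|A|\le\ell$, that minimizes
$$\operatorname{score}(A)=\max_{w\in\mathcal H}\{\langle v_{A,w},R\rangle-\|v_{A,w}\|_A\}.$$

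*Step 4 (iteration).* Replace $\ell$ by $\lfloor\ell/2\rfloor$. If $\ell=0$, return $\widehat{\mathcal M}=T$. Otherwise go to Step 1.

Only comparisons within a column of the data are used, so the rule is fully rank based. A round adds at most $2\ell$ predictors, which gives $|\widehat{\mathcal M}|\le4\bar s$. For large $n$ there are at most $\log_2n$ rounds, so the batches fit in the sample.

## 5. Least favorable examples

In both examples, up to three inactive independent $N(0,1)$ predictors are appended to make the dimension exactly $p$.

**Example 1.** Let $z\sim N(0,1)$, and generate $\lfloor p/4\rfloor$ conditionally independent blocks with input $z$. In model $J$, apply $f_1,\dots,f_4$ to block $J$ and leave the other blocks unchanged. Put $Y=z+\varepsilon$ with $\varepsilon\sim N(0,1)$. By (2.3), this is a linear model whose active set is block $J$.

**Example 2.** To obtain (A3), each block needs its own input. We then hide the contribution of the active block in small distortions of the scales of other predictors. Suppose that $\alpha+\kappa>1$, and put
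$$s=\lfloor n^\alpha\rfloor,\quad \eta=(\alpha+\kappa-1)/3,\quad G=\lfloor n^{\kappa-\eta}\rfloor,\quad p_0=\lfloor(p-s-1)/4\rfloor.$$
The parameters are an index $J\le p_0$, positive definite $s\times s$ matrices $\Omega_g$, and vectors $a_{gj},b_g\in\mathbb R^s$, for $g\le G$ and $j\le p_0$. We call them *regular* if, for all $g$ and $j$,
$$\|\Omega_g^{-1}\|\le16,\qquad\|a_{gj}\|\le2,\qquad\|b_g\|_\infty\le s^{-1/2}\log n. \tag{5.1}$$

For one observation, draw a uniform label $g\in\{1,\dots,G\}$ and then $\xi\sim N(0,\Omega_g^{-1})$. Independently draw standard normal variables $Z,Z',e_1,\dots,e_{p_0}$ and uniform signs $\sigma_1,\dots,\sigma_s$. Set
$$X_0=Z+Z',\qquad U_k=\sigma_k\Big\{1+\frac{g+\frac14\tanh(\xi_k/\log n)}G\Big\},\qquad \zeta_j=a_{gj}^T\xi+e_j.$$
Generate conditionally independent blocks $V_j$ with inputs $\zeta_j+Z$. Let $\bar\xi_k$ be $\xi_k$ clipped to $[-\log n,\log n]$. The predictors are:

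- $X_0$, with coefficient $1$;
- $X_k=U_k+w_k$ for $1\le k\le s$, where $w_k=-\gamma\sqrt s\,b_{gk}\bar\xi_k$, with coefficients $s^{-1/2}$;
- $X_{Jr}=f_r(V_{Jr})$ for $r\le4$, with coefficients $\gamma$;
- the entries of $V_j$ for $j\ne J$, with coefficients zero.

By (2.3), with $\varepsilon\sim N(0,1)$,
$$Y=X_0+s^{-1/2}\sum_{k=1}^sU_k+\gamma Z+\gamma(\zeta_J-b_g^T\bar\xi)+\varepsilon. \tag{5.2}$$

Two requirements explain the threshold. The map $U_k\mapsto X_k$ is increasing, and so invisible in the ranks, when $G\ll1/\gamma$. The term $b_g^T\bar\xi$ can conceal $\zeta_J$ when each label receives far fewer than $s$ observations, that is, when $n/G\ll s$. Both hold for some $G$ when $n\ll s/\gamma$.

## 6. Concluding remarks

The equal ranges of RRCS and SIS depend on assumptions such as (M2), and no change of rank statistic removes this dependence. Under (A1)–(A4), the boundary for rank invariant screening within (3.1) is $\alpha+\kappa=1$. Ranking the response as well does not move it.

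We have not treated the boundary case itself. Theorem 2 assumes lighter predictor tails than LPZZ do, and its rule is not computationally efficient. We do not know whether second moments suffice, or whether a polynomial time rule attains the same boundary.

## Appendix: Proofs of theorems

Constants $c,C>0$ may depend on $K$ and the fixed exponents unless they are called absolute. Except in A.1, $n$ is sufficiently large.

### A.1. Proof of Proposition 1

Use Example 1. By (2.2) and conditional independence, the inactive predictors have the symmetry in (A5) and $\Sigma$ is block diagonal. Its blocks are fixed matrices, and they are positive definite because each block of predictors has a density. All predictors are sub-Gaussian with an absolute constant. By (2.4), each active predictor has covariance $1/4$ with $Y$.

The joint law of the responses and the predictor ranks does not depend on $J$. The set $\widehat{\mathcal M}$ contains at most $d_n/4$ complete blocks. Hence the success probability, averaged over $J$, is at most $d_n/(4\lfloor p/4\rfloor)\le d_n/(p-3)$. ∎

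### A.2. Proof of Theorem 1

Let $\nu=4s$ and $\Omega=\Gamma\Gamma^T/\nu$, where $\Gamma$ is an $s\times\nu$ standard Gaussian matrix. Let $\Phi=\Gamma_0\Omega^{-1/2}$, where $\Gamma_0$ is $m\times s$ standard Gaussian. Let $\zeta=\Phi a+e$, with $a\sim N(0,I_s/s)$ and $e\sim N(0,I_m)$. The variables $\Gamma,\Gamma_0,a,e$ are independent.

**Lemma 1.** *Fix $\eta>0$ and an integer $m_0$ with $2\sqrt s\le m_0\le s^{1-\eta}$. For large $s$ there is a nonrandom polynomial $q$, with degree and coefficients bounded in terms of $\eta$, such that for every $m$ with $|m-m_0|\le\sqrt s$ the vector $v=\zeta-\Phi q(\Omega)a$ satisfies*
$$\mathrm E\|\mathrm E(v\mid\Phi,\zeta)\|^2\le Cm/s,\qquad \mathrm E\|\mathrm E(vv^T\mid\Phi,\zeta)\|_F^2\le Cm,$$
$$\mathrm E\{\|v\|^2I(\|v\|^2>Cs)\}\le e^{-cs}.$$

*Proof.* Put $A=\Phi\Phi^T/s$ and $\Psi=(I+\Phi^T\Phi/\nu)^{-1}$. By conjugacy, $\Omega$ and $a$ are independent given $(\Phi,\zeta)$, with conditional laws
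$$\Omega\overset d=\Psi^{1/2}\Gamma_1\Gamma_1^T\Psi^{1/2}/\nu,\qquad a\sim N\big(\bar a,(sI+\Phi^T\Phi)^{-1}\big). \tag{A.1}$$
Here $\Gamma_1$ is $s\times(\nu+m)$ standard Gaussian and $\bar a=\Phi^T(I+A)^{-1}\zeta/s$.

*Choice of $q$.* Let $\omega=(\nu+m)/\nu$ and $\tau_i=\operatorname{tr}(\Psi^i)/\nu$. Expand $\mathrm E(\Omega^j\mid\Phi)$, $j\ge1$, by Wick's formula. Each pairing of the $2j$ Gaussian factors contributes a term
$$\nu^{u+u'-j}\,\omega^u\,\tau_{r_1}\cdots\tau_{r_{u'}}\,\Psi^r,\qquad r+r_1+\dots+r_{u'}=j,$$
whose exponents depend only on the pairing. We have $u+u'\le j$. Indeed, all terms are nonnegative, and their sum stays bounded when we substitute $\Psi=I$ and let $s\to\infty$. The pairing that matches the two factors of each outer product contributes $\omega^j\Psi^j$.

Fix $L=\lceil2/\eta\rceil$. It follows that, for polynomials of degree at most $L$,
$$\mathrm E\{q(\Omega)\mid\Phi\}=(Sq)(\Psi),$$
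where $S$ is a triangular linear map on the coefficients with diagonal entries at least one. Its entries are fixed polynomials in the bounded quantities $\nu^{-1},\omega,\tau_1,\dots,\tau_L$.

Let $S_0$ be obtained by replacing $\omega$ and the $\tau_i$ by their expectations for $m=m_0$. Then $\|S_0^{-1}\|\le C$. Let $F_L$ be the Taylor polynomial of degree $L$, at $\psi=3/4$, of
$$F(\psi)=1+\frac{\psi}{4(1-\psi)},$$
and set $q=S_0^{-1}F_L$. Note that $F((1+x/4)^{-1})=(1+x)/x$. By (A.1),
$$\bar v:=\mathrm E(v\mid\Phi,\zeta)=D\zeta,\qquad D=I-(Sq)\big((I+A/4)^{-1}\big)A(I+A)^{-1}, \tag{A.2}$$
and $\|D\|\le C$ always.

*The conditional mean.* For a fixed unit vector $x$, the variable $x^TAx$ has the law of $4\chi_s^2/\chi^2_{3s+1}$, with independent numerator and denominator. Chi-square tail bounds and a $1/4$-net of size $9^m$ give
$$\|A-\tfrac43I\|\le C\sqrt{m/s} \tag{A.3}$$
with probability at least $1-e^{-m}$. Bounding $\|A\|$ by $\operatorname{tr}A$ on the complement shows that every fixed moment of $\|A\|$ is bounded.

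Next, $\operatorname{tr}\Psi^i=s-m+\operatorname{tr}(I+A/4)^{-i}$. Replacing a column of $\Gamma$ or a row of $\Gamma_0$ changes $A=\Gamma_0\Omega^{-1}\Gamma_0^T/s$ by a matrix of rank at most two. By interlacing, it changes this trace by at most two. The Efron–Stein inequality gives $\operatorname{Var}\tau_i\le C/s$. Adding a row to $\Phi$ changes $\operatorname{tr}\Psi^i$ by at most one, so passing from $m_0$ to $m$ changes $\mathrm E\tau_i$ and $\omega$ by at most $\sqrt s/\nu$. Therefore
$$\mathrm E\|S-S_0\|^2\le C/s.$$
On the event (A.3), Taylor's theorem gives
$$\|D\|\le C(m/s)^{(L+1)/2}+C\|S-S_0\|,$$
and the first term is $O(s^{-1/2})$. Since $\zeta\mid\Phi\sim N(0,I+A)$, $\|D\|\le C$ and $m\ge\sqrt s$, we obtain
$$\mathrm E\|\bar v\|^2\le Cm/s,\qquad \mathrm E\|\bar v\|^4\le Cm^2/s\le Cm.$$

*The conditional second moment.* For a unit vector $x$, put $y=\Phi^Tx$, so that $\|y\|^2\le s\|A\|$. Conditioning on $\Omega$ in (A.1) gives
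$$\operatorname{Var}(x^Tv\mid\Phi,\zeta)\le s^{-1}\mathrm E\{\|q(\Omega)y\|^2\mid\Phi\}+\operatorname{Var}\{y^Tq(\Omega)\bar a\mid\Phi,\zeta\}.$$
The gradient of $y^Tq(\Omega)\bar a$ with respect to $\Gamma_1$ has norm at most
$$C\nu^{-1/2}\|y\|\|\bar a\|(1+\|\Gamma_1\|/\sqrt\nu)^{2L}.$$
The Gaussian Poincaré inequality thus yields $\|\operatorname{Cov}(v\mid\Phi,\zeta)\|\le C\|A\|(1+\|\bar a\|^2)$. The right side has a bounded second moment, because $\mathrm E\|\bar a\|^8\le\mathrm E\|a\|^8\le C$. The second assertion now follows from
$$\|\mathrm E(vv^T\mid\Phi,\zeta)\|_F^2\le2\|\bar v\|^4+2m\|\operatorname{Cov}(v\mid\Phi,\zeta)\|^2.$$

*The tail.* We have $\|v\|\le\|e\|+\|\Phi\|(1+\|q(\Omega)\|)\|a\|$. By the usual bounds on the extreme singular values of Gaussian matrices, this is at most $C\sqrt s$ outside an event of probability $e^{-cs}$. Also $\mathrm E\|v\|^4\le Cs^2$. The Cauchy–Schwarz inequality completes the proof. ∎

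**Lemma 2.** *For regular parameters, the model in Example 2 belongs to $\mathcal L_n$ whenever $K$ exceeds an absolute constant. Moreover, $X_k$ is a strictly increasing function of $U_k$ for $1\le k\le s$.*

*Proof.* All constants in this proof are absolute.

*Monotonicity.* The value $|U_k|$ determines $(g,\xi_k)$, and hence $w_k$. For a fixed label, $w_k$ is a $CG\gamma\log^2n$-Lipschitz function of $|U_k|$. Values of $|U_k|$ with different labels are at least $1/(2G)$ apart, while $|w_k|\le\gamma\log^2n$. The same Lipschitz bound therefore holds on the whole range of $U_k$. Since $G\gamma\log^2n\to0$, the map $U_k\mapsto U_k+w_k$ is strictly increasing.

*Coefficients and tails.* Conditions (A1) and (A4) are immediate, since $s^{-1/2}\ge\gamma$. Clipping is odd and 1-Lipschitz. Gaussian concentration given $g$, together with (5.1), yields for every unit vector $x$
$$\|x^Tw\|_{\psi_2}\le C\gamma\log n,\qquad\|\gamma(\zeta_J-b_g^T\bar\xi)\|_{\psi_2}\le C\gamma\log n. \tag{A.4}$$
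Also $1\le|U_k|\le3$, the signs of the $U_k$ are independent, and the entries of block $j$ are bounded by $2(|\zeta_j+Z|+3)$. The sub-Gaussian bounds in (A2) follow.

*Eigenvalues.* Let $\mathcal F$ be generated by $(g,\xi,Z)$. Given $\mathcal F$, the variables $X_0,\dots,X_s$ and the blocks are independent. The conditional variances of $X_0,\dots,X_s$ lie in $[1,9]$. The conditional law of block $j$ has a density and depends only on $u_j=a_{gj}^T\xi+Z$.

Given $g$, the variable $u_j$ is centered normal with variance in $[1,65]$. Its density is thus at least one ninth of the standard normal density. Consequently,
$$cI\preceq\mathrm E\operatorname{Cov}(X\mid\mathcal F)\preceq CI.$$
By (2.2), $\mathrm E(X\mid\mathcal F)$ vanishes on the inactive coordinates. It equals $w$ on $X_1,\dots,X_s$, and its five other entries have bounded variance. By (A.4), its covariance matrix has bounded norm. Hence $cI\preceq\Sigma\preceq CI$.

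*Correlations.* Property (2.2) gives the symmetry in (A5). From (5.2), (A.4) and (2.4),
$$\operatorname{Cov}(X_0,Y)=2+\gamma,\qquad\operatorname{Cov}(X_k,Y)=s^{-1/2}\mathrm EU_k^2+O(\gamma^2\log^2n),$$
$$\operatorname{Cov}(X_{Jr},Y)=\tfrac14+O(\gamma\log n).$$
The last formula uses Gaussian integration by parts in $Z$. This proves (A5).

*Condition (A3).* Split $B$ into its intersections $B_0,B_1,B_2$ with $\{0\}$, with $\{1,\dots,s\}$ and with block $J$. For each $i$, the left side of (A3) is at least the smallest $L^1$ error in predicting $\beta_{B_i}^TX_{B_i}$ from $X_{B_i^c}$ and $\mathcal F$. We bound this error for nonempty $B_i$.

- For $B_0$, it equals $\mathrm E|Z'|$.
- For $B_1$, it is at least $c\sqrt{|B_1|/s}$, by symmetry and Khintchine's inequality.
- For $B_2$, it equals $\gamma\,\mathrm E\chi(u_J)$, where $\chi$ is one of finitely many fixed functions. These functions are strictly positive because the block has a conditional density. The lower bound on the density of $u_J$ shows that the error is at least $c\gamma$.

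The largest of the three errors is at least $c\|\beta_B\|$. ∎

*Proof of Theorem 1.* Put $m_0=\lfloor n/G\rfloor\asymp n^{1-\kappa+\eta}=n^{\alpha-2\eta}$. Then $2\sqrt s\le m_0\le s^{1-\eta}$, and we take $q$ from Lemma 1. In Example 2, draw all the $\Omega_g$ and $a_{gj}$ independently, with the laws of $\Omega$ and $a$, and set
$$b_g=q(\Omega_g)a_{gJ}.$$

Outside an event of probability $CGp\,e^{-cs}$, the first two bounds in (5.1) hold and all $\|\Omega_g\|\le4$. This probability tends to zero because $\alpha>1-\kappa>\delta$. Given such an $\Omega_g$, each entry of $b_g$ is centered normal with variance at most $C/s$. Hence the parameters are regular with probability $1-o(1)$.

Let $\mathcal D$ contain, for all $n$ observations, the variables $g,\xi,Z,Z',\sigma_k,\zeta_j,V_j$ and the appended predictors. Its law does not depend on $J$. For regular parameters, Lemma 2 shows that the ranks of the predictors are those of $X_0$, the $U_k$, the $V_{jr}$ and the appended predictors. We may thus regard the rule as a function of $\mathcal D$ and the responses.

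Let $\mathbb P_J$ be the joint law of $\mathcal D$ and the responses, averaged over the prior. Let $\mathbb Q$ be the law obtained by deleting $\gamma(\zeta_J-b_g^T\bar\xi)$ from (5.2). It does not depend on $J$. We claim that
$$\max_J\|\mathbb P_J-\mathbb Q\|_{\mathrm{TV}}\to0. \tag{A.5}$$

With probability $1-o(1)$, no entry of any $\xi$ is clipped, so we may replace $\bar\xi$ by $\xi$. By Bernstein's inequality, the numbers $m_g$ of observations with label $g$ satisfy $\max_g|m_g-m_0|\le\sqrt s$ with probability $1-o(1)$. Fix such labels.

Subtract the first three terms of (5.2), which are known from $\mathcal D$. The responses with label $g$ become $\gamma v_g$ plus standard Gaussian noise, where $v_g$ is distributed as in Lemma 1 with $m=m_g$. Given $\mathcal D$, the $v_g$ are independent and have the conditional laws considered there. Indeed, once the $\xi$'s are known, the blocks $j\ne J$ carry no information about $(\Omega_g,a_{gJ})$.

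Replace $v_g$ by $\tilde v_g=v_gI(\|v_g\|^2\le Cs)$, at a cost of at most $Ge^{-cs}$ in total variation. Let $\tilde v_g'$ be a conditionally independent copy. The conditional chi-square divergence from standard Gaussian noise, for label $g$, equals
$$\mathrm E\{\exp(\gamma^2\tilde v_g^T\tilde v_g')\mid\mathcal D\}-1.$$
The exponent is bounded because $\gamma^2s\le1$. The divergence is therefore at most
$$\gamma^2\|\mathrm E(\tilde v_g\mid\mathcal D)\|^2+C\gamma^4\|\mathrm E(v_gv_g^T\mid\mathcal D)\|_F^2.$$
Kullback–Leibler divergence is bounded by chi-square divergence and is additive over the labels. By Lemma 1, its total expectation is at most
$$C\sum_g(\gamma^2m_g/s+\gamma^4m_g+e^{-cs})\le C(n^{1-2\kappa-\alpha}+n^{1-4\kappa})+o(1).$$
This tends to zero, since $\alpha+\kappa>1$ and $\alpha\le2\kappa$ imply $\kappa>1/3$. Pinsker's inequality proves (A.5).

Finally, assuming as we may that $d_n\le p$,
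$$\frac1{p_0}\sum_J\mathbb P_J(\text{block }J\subset\widehat{\mathcal M})\le\frac1{p_0}\sum_J\mathbb Q(\text{block }J\subset\widehat{\mathcal M})+o(1)\le\frac{d_n}{4p_0}+o(1)=\frac{d_n}p+o(1).$$
The prior gives probability $1-o(1)$ to regular parameters, whose models lie in $\mathcal L_n$. The theorem follows. ∎

### A.3. Proof of Theorem 2

The rule uses only ranks, so we may assume $H(y)=y$. Put $\mu(x)=x^T\beta$. Write $x\lesssim y$ if $x\le C(\log n)^Cy$. By (A2), with probability $1-O(n^{-5})$, every observation satisfies
$$|\mu(X)|\le\log n,\qquad\max_{k\in\mathcal M_*}|X_k|\le\log n. \tag{A.6}$$

Let $F_\varepsilon$ be the error distribution function. Condition (A4) gives $|f_\varepsilon(u)-f_\varepsilon(u')|\le\sqrt{K|u-u'|}$. It follows that $f_\varepsilon\le2K$ everywhere and that $f_\varepsilon\ge1/(2K)$ for $|u|\le1/(4K^3)$. The density $f_*$ of the difference of two independent errors satisfies
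$$0\le f_*(0)-f_*(u)=\tfrac12\int\{f_\varepsilon(x+u)-f_\varepsilon(x)\}^2dx\le Ku^2/2.$$
Thus, with $\lambda=2\int f_\varepsilon^2\in[c,C]$,
$$|\mathrm E\operatorname{sgn}(u+\varepsilon-\varepsilon')-\lambda u|\le K|u|^3. \tag{A.7}$$

We use a standard random rounding argument.

**Lemma 3.** *Let $g_1,\dots,g_r$ be monotone functions of single coordinates, with total variations summing to at most $W$. Let $h>0$, let the $u_i$ be independent and uniform on $[0,1)$, and put $\hat g=\sum_ih\lfloor g_i/h+u_i\rfloor$. Then $\hat g$ is a constant plus $h$ times a sum of at most $W/h+r$ stumps in the same coordinates. At each point, $|\hat g-\sum_ig_i|$ has second moment at most $rh^2$ and exceeds $t$ with probability at most $2\exp\{-2t^2/(rh^2)\}$.*

*Proof.* Each $\lfloor g_i/h+u_i\rfloor$ is monotone and integer valued, with range of length at most $\operatorname{TV}(g_i)/h+1$. At a fixed point, the rounding errors are independent and centered, and each lies in an interval of length $h$. Apply Hoeffding's inequality. ∎

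Condition on the earlier rounds, and suppose that $|\mathcal M_*\setminus T|\le\ell$ at the start of the current one. We show that $|\mathcal M_*\setminus T|\le\ell/2$ at its end, with probability $1-O(\log^{-2}n)$. A union bound over the rounds then proves the theorem. Put
$$\Lambda=(\bar s+\ell\log p)/n.$$

**Lemma 4.** *With probability $1-O(n^{-2})$ over the first batch, a new observation $X$ satisfies $\mathrm E_X\min\{|\hat\theta(X)-\mu(X)|^3,1\}\lesssim\Lambda$.*

*Proof.* Apply Lemma 3 to the functions $\beta_kx_k$, with $x_k$ clipped at $\pm\log n$ and $h=t/(\sqrt{\bar s}\log n)$. It produces at most $2K\bar s\log^2n/t+\bar s\le M_t$ stumps. By Fubini's theorem and (A.6), there is a nonrandom function $\mu_t=c_t+hb$, with $b\in\mathcal A_t$ using only $\mathcal M_*$, such that
$$\mathbb P(|\mu_t(X)-\mu(X)|>t)\le n^{-3}. \tag{A.8}$$

We use the relative Vapnik–Chervonenkis inequality [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1]. For a class of sets with growth function $\mathbb S$, it states that, with probability at least $1-\delta'$, every set $E'$ in the class satisfies
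$$\mathbb P(E')-\mathbb P_N(E')\le2\sqrt{\mathbb P(E')\{\log\mathbb S(2N)+\log(4/\delta')\}/N}.$$
The same holds with $\mathbb P$ and $\mathbb P_N$ interchanged.

Take the sets $\{x\in E\}$ and $\{x\in E,\,y\le\theta(x)\}$, where $E\in\mathcal E_t$ and $\theta$ is a fit. On $2N$ points there are at most $(p+1)^\ell n^{CM_t}$ restrictions of members of $\mathcal A_t$. There are at most $n^{CM_t}$ distinguishable choices of $\psi$ and of the half-lines. Hence $\log\mathbb S(2N)\le C(M_t\log n+\ell\log p)$. With probability $1-O(n^{-2})$, for all scales and all these sets,
$$|\mathbb P_N(E')-\mathbb P(E')|\le\sqrt{\mathbb P(E')\epsilon_t}+\epsilon_t.$$

Work on this event. Put
$$D(\theta,E)=\mathrm E_X\big[I(X\in E)\{F_\varepsilon(\theta(X)-\mu(X))-\pi\}\big],$$
and let $D_N$ be its empirical counterpart in (4.1). Then
$$|D_N-D|\le t\,\mathbb P(E)+3\epsilon_t/t,\quad \mathbb P(E)\le2\mathbb P_N(E)+3\epsilon_t,\quad \mathbb P_N(E)\le2\mathbb P(E)+2\epsilon_t. \tag{A.9}$$

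By (A.8), the fit $\theta=\mu_t+F_\varepsilon^{-1}(\pi)$ has $|D|\le2Kt\,\mathbb P(E)+n^{-3}$. By (A.9), it is calibrated. These fits use only $\mathcal M_*$, so the family sought in Step 1 exists.

Conversely, (A.9) shows that every calibrated fit satisfies
$$|D(\theta,E)|\le42K\{t\,\mathbb P(E)+\epsilon_t/t\}\qquad(E\in\mathcal E_t).$$
The set $E=\{F_\varepsilon(\theta-\mu_t)>\pi+45Kt\}$ belongs to $\mathcal E_t$, and (A.8) gives $D(\theta,E)\ge43Kt\,\mathbb P(E)-2n^{-3}$. Therefore $\mathbb P(E)\le44\epsilon_t/t^2$. The same argument applies to downward deviations. Outside a set of probability $C\epsilon_t/t^2\lesssim\Lambda/t^3$, we thus have $|F_\varepsilon(\theta-\mu)-\pi|\le47Kt$.

With $\pi=1/2\pm50Kt$, the lower bound on $f_\varepsilon$ turns this into
$$\mu-200K^2t\le\theta_t^-\le\mu\le\theta_t^+\le\mu+200K^2t. \tag{A.10}$$
If (A.10) holds at $x$ for all scales from $t$ upward, then $|\hat\theta(x)-\mu(x)|\le200K^2t$. This is because each later median projects onto an interval containing $\mu(x)$. Consequently,
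$$\mathbb P_X(|\hat\theta-\mu|>200K^2t)\lesssim\Lambda/t^3.$$
Sum over the $O(\log n)$ scales. The smallest scale has $t^3\le8/n\le8\Lambda$, and the largest is a constant, so the lemma follows. ∎

From now on, $T$ includes the coordinates added in Step 1, and we condition on the first batch.

**Lemma 5.** *With probability at least $1-e^{-cN}$, for every nonempty $B\subset\mathcal M_*\setminus T$ and every $A$ disjoint from $B$ with $|A|\le\ell$,*
$$\min_{y\in2\mathcal C(A)}\|\lambda\Delta(\beta_B^Tx_B)-y\|_1\ge c\|\beta_B\|.$$

*Proof.* Fix $B$ and let $W=\beta_B^TX_B/\|\beta_B\|$. Let $W'$ be a conditionally independent copy given $X_{B^c}$. Conditions (A3) and (A2) give $\mathrm E|W-W'|\ge1/K$ and $\mathrm E(W-W')^2\le2K$. By the Paley–Zygmund inequality, the variables
$$\pi_i=\mathbb P\{|W_i-W_i'|\ge1/(2K)\mid X_{i,B^c}\}$$
have mean at least $c_0=1/(8K^3)$. Their average over the second batch is at least $c_0/2$, except with probability $e^{-cN}$.

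Condition on values of the $X_{i,B^c}$ for which this holds. The pairs and the relevant sets $\mathcal C(A)$ are now fixed, and the $W_i$ are independent. For any real $u$, we have $|W_i-u|\ge1/(4K)$ with conditional probability at least $\pi_i/2$. For a pair, $|W_i-W_j-u|\ge1/(4K)$ therefore has conditional probability at least $(\pi_i+\pi_j)/4$. By Hoeffding's inequality, every fixed vector $y$ satisfies
$$\mathbb P\{\|\Delta W-y\|_1<c_0/(32K)\}\le e^{-cN}. \tag{A.11}$$

A member of $2\mathcal C(A)$ is $\Delta$ of a sum of at most $8\bar s$ monotone functions, with total variations summing to at most $2\sqrt{\bar s}\log^2n$. Apply the second moment bound of Lemma 3 with $h=\gamma/(2\sqrt{8\bar s}\log n)$, averaging over the batch. It approximates the member within $\gamma/\log n$ in $\|\cdot\|_1$, using $\lesssim\bar s/\gamma$ stumps. Thus $2\mathcal C(A)$ has a net of that radius and of log-cardinality $\lesssim n^{\alpha+\kappa}$.

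There are at most $2^\ell(p+1)^\ell$ choices of $(B,A)$, and $\ell\log p\le K^2n^{\alpha+\delta}$. Both exponents $\alpha+\kappa$ and $\alpha+\delta$ are below one. A union bound in (A.11), over the net points divided by $\lambda\|\beta_B\|$, completes the proof, since $\|\beta_B\|\ge\gamma$. ∎

*Proof of Theorem 2.* Let $\tilde\theta$ be $\hat\theta$ clipped at $\pm\log n$. The pairs are consecutive in the order of $\hat\theta$, so the sum of $|\Delta\tilde\theta|^3$ over the pairs is at most $(2\log n)^3$. Under (A.6),
$$|\tilde\theta-\mu|^3\le(2\log n)^3\min\{|\hat\theta-\mu|^3,1\}.$$
By Lemma 4 and Markov's inequality, the average of $|\Delta\mu|^3$ is $\lesssim\Lambda$, with probability $1-O(\log^{-2}n)$. By (A.7), the conditional mean of $R$ given the predictors is then within $\lesssim\Lambda$ of $\lambda\Delta\mu$ in $\|\cdot\|_1$.

Given the predictors, the entries of $R$ are independent and the vectors $v_{A,w}$ are fixed. The logarithm of the number of these vectors is $\lesssim\ell\log p$. Hoeffding's inequality gives, with an additional failure probability of $O(n^{-2})$,
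$$r_n:=\max_{A,w}|\langle v_{A,w},R-\lambda\Delta\mu\rangle|\lesssim\sqrt{\ell\log p/n}+\Lambda.$$
Since $1\le\ell\le K^2n^{2\kappa}$,
$$\frac{r_n}{\gamma\sqrt\ell}\lesssim n^{(\delta+2\kappa-1)/2}+n^{\alpha+\kappa-1}.$$
Hence $r_n=o(\gamma\sqrt\ell)$.

Under (A.6), for every $A$, the part of $\lambda\Delta\mu$ contributed by the coordinates in $T\cup A$ belongs to $\mathcal C(A)$. Indeed, on the sample it is a nonnegative combination of differenced stumps, of total weight at most $2\lambda\|\beta\|_{\ell_1}\log n\le\sqrt{\bar s}\log^2n$. Taking $A=\mathcal M_*\setminus T$ gives
$$\min_{|A|\le\ell}\operatorname{score}(A)\le r_n. \tag{A.12}$$

Now suppose that $B=\mathcal M_*\setminus(T\cup A)$ has more than $\ell/2$ elements. Apply Lemma 3 to $\lambda\beta_B^Tx_B$, with clipped coordinates and with $h$ a power of two satisfying
$$\frac{\|\beta_B\|}{2\sqrt{|B|}\log n}\le h\le\frac{\|\beta_B\|}{\sqrt{|B|}\log n}.$$
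This uses at most $C\ell\log^2n$ stumps, and so gives $w\in\mathcal H$ with
$$\|w-\lambda\Delta(\beta_B^Tx_B)\|_1\le2\|\beta_B\|/\log n.$$
Write $v=v_{A,w}$. By the minimax theorem and Lemma 5,
$$\langle v,w\rangle-2\|v\|_A=\min_{y\in2\mathcal C(A)}\|w-y\|_1\ge(c-2/\log n)\|\beta_B\|.$$
The vector $\lambda\Delta\mu-\lambda\Delta(\beta_B^Tx_B)$ lies in the symmetric set $\mathcal C(A)$, so its inner product with $v$ is at least $-\|v\|_A$. Therefore
$$\operatorname{score}(A)\ge\langle v,w\rangle-2\|v\|_A-\frac{2\|\beta_B\|}{\log n}-r_n\ge c'\gamma\sqrt\ell.$$
By (A.12), such an $A$ cannot minimize the score. At most $\lfloor\ell/2\rfloor$ active predictors are thus missing after the round, and none is missing after the last round. All the bounds are uniform over $\mathcal T_n$. ∎
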